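\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Code}{\mathtt{Code}}
\newcommand{\Init}{\mathtt{Init}}
\newcommand{\Step}{\mathtt{Step}}
\newcommand{\Inc}{\mathtt{Inc}}
\newcommand{\Dec}{\mathtt{Dec}}
\newcommand{\Halt}{\mathtt{Halt}}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}

\title{A Simpler Proof of the Decidability and Undecidability Results\\ for LIA-Definable Impartial Combinatorial Games}
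\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many impartial combinatorial games (ICGs) have rules that can be written in linear integer arithmetic (LIA).
Feng, Fang, Luo and Guan classified eight decision problems for such games, by reductions from the halting, mortality and periodicity problems of 2-counter machines.
We give a simpler proof of their whole classification, under both normal and mis\`ere play.
It has three parts:
\begin{enumerate}
\item A game with one variable and three actions shows that recognizing winning (resp.\ losing) states is undecidable, even for terminating games.
\item The same game with a fourth action shows that termination, cyclicity, draw states, and the correctness of a winning (resp.\ losing/draw) formula are undecidable for general LIA-definable ICGs.
\item One lemma shows that winning (resp.\ losing) formulas can be checked for terminating games, and that winning (resp.\ losing) states can be recognized for terminating finite-depth games.
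\end{enumerate}
The only external results needed are the undecidability of halting and the decidability of LIA.
\end{abstract}

\section{Introduction}

In an \emph{impartial combinatorial game} (ICG), two players take turns changing a state that both can see.
There is no chance, and the available moves depend on the state alone.
A player who cannot move loses under the \emph{normal play rule} and wins under the \emph{mis\`ere play rule}; endless play is a \emph{draw}.
The game is \emph{terminating} if endless play is impossible, and \emph{cyclic} if a state can recur.
It is \emph{LIA-definable} if its states and moves are described in linear integer arithmetic, as are Wythoff's game and Nim on a fixed number of heaps.

Simple rules can already lead to undecidable questions.
\citet{LW} showed that one cannot decide whether two heap games have the same losing states, and \citet{Fink} and \citet{Lar} obtained other undecidability results for games on integer vectors.
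For length-decreasing rewrite games, \citet{DMPR} reduced halting to the existence of a winning state in a regular set.
The work closest to ours is that of \citet{FFLG}, who studied the following problems.

\begin{definition}
Each problem takes an LIA-definable ICG as part of its input.
\begin{itemize}
\item \prob{Term} (resp.\ \prob{Cyclic}) asks whether the game is terminating (resp.\ cyclic).
\item \prob{WinForm} (resp.\ \prob{LoseForm}/\prob{DrawForm}) asks whether a given LIA formula selects, among the legal states, exactly the winning (resp.\ losing/draw) ones.
\item \prob{WinState} (resp.\ \prob{LoseState}/\prob{DrawState}) asks whether a given state is winning (resp.\ losing/a draw).
\end{itemize}
\end{definition}

Their main result is the following classification, valid under either play rule.
\emph{All eight problems are undecidable in general.
For terminating games, \prob{WinState} and \prob{LoseState} stay undecidable and the other six are decidable.
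For terminating finite-depth games, all eight are decidable.}
Decidability for a class means that the input game is promised to belong to it.

Their proof builds three games from a 2-counter machine, and a fourth for mis\`ere play.
Five of the eight undecidability results rest on theorems about the behavior of a machine on \emph{all} its configurations, namely the undecidability of mortality \citep{BBKPT} and of the existence of a periodic configuration \citep{BCN}.

We reprove the classification in full, with the following simplifications.
\begin{enumerate}
\item One game, with or without a restart action, replaces the three games. It has a single variable, whereas the earlier game for \prob{WinState} has two.
\item Every reduction is from the halting problem. We neither use nor reprove the mortality and periodicity theorems.
\item The two nontrivial decision procedures are justified by one short lemma.
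\end{enumerate}

The idea is to charge one unit of fuel for each machine step, and to allow refueling only together with a return to the given input.
Runs from other configurations then cannot last forever, so we never need to know whether they halt.

The ingredients have precedents.
Storing counters as prime exponents goes back to \citet{Min61}, and the resulting piecewise linear maps to \citet{Con}.
\citet{FFLG} use this encoding, and their third game already spends two moves per instruction and lets the opening move choose a step bound.
Simulations that run on a budget and reset occur in \citet{BBKPT}, \citet{BCN} and \citet{Mayr}.
A recent preprint \citep{Loops} makes halting equivalent both to a cycle and to an infinite run of a linear constraint loop, which also implies the undecidability of \prob{Term} and \prob{Cyclic}.
Our decision procedures are compact forms of the constraints of \citet{Wu} and of the backward iteration of \citet{FFLG}.
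Bounded wins were expressed in Presburger arithmetic earlier, for infinite chess, by \citet{BHS}.
Our contribution is to arrange these ingredients so that one game settles every undecidable case.

\section{Preliminaries}

\subsection{Linear Integer Arithmetic}

LIA formulas are first-order formulas over the integers whose atoms are linear equations, linear inequalities, and congruences $e \equiv_c c'$ modulo a constant $c$.
The truth of an LIA sentence is decidable \citep{Pre}.
For a fixed prime $p$ and a fixed $m \geq 0$, let $\varphi_{p,m}(u)$ be the formula $u \equiv_{p^m} 0 \land u \not\equiv_{p^{m+1}} 0$.
It says that $p$ has exponent $m$ in $u$.

\subsection{LIA-Definable Impartial Combinatorial Games}

\begin{definition}
An \emph{LIA-definable ICG} $\langle \cV, \cA, \cC, \cE \rangle$ has finite sets $\cV$ of integer variables and $\cA$ of actions, and LIA formulas $\cC$ and $\cE$ over $\cV$ describing the \emph{legal} and the \emph{terminal} states.
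Each action $a$ has an LIA transition formula $\cT(a)$ over $\cV$ and a primed copy $\cV'$.
We call $s'$ a \emph{successor} of $s$ if the pair $(s,s')$ satisfies $\cT(\cA) = \bigvee_{a \in \cA} \cT(a)$.
\end{definition}

As usual, moves lead from legal states to legal states, and a legal state is terminal exactly when it has no successor.
From now on, ``state'' means legal state and ``ICG'' means LIA-definable ICG.
A \emph{play} is a sequence of states, each a successor of the previous one, that is infinite or ends at a terminal state.
An ICG is \emph{terminating} if it has no infinite play, and \emph{cyclic} if some play repeats a state.
We use the normal play rule until Appendix~\ref{app:misere}.

\begin{definition}\label{def:outcome}
The sets $\cW$ of \emph{winning} and $\cL$ of \emph{losing} states form the least pair closed under two rules:
\begin{enumerate}
\item a state with a successor in $\cL$ belongs to $\cW$;
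\item a state with all its successors in $\cW$, in particular a terminal state, belongs to $\cL$.
\end{enumerate}
The remaining states are \emph{draws}.
A formula over $\cV$ is a \emph{winning} (resp.\ \emph{losing/draw}) \emph{formula} if the states satisfying it are exactly the winning (resp.\ losing/draw) states.
\end{definition}

By minimality, the converses of both rules hold, and $\cW$ and $\cL$ are disjoint.
A draw has no losing successor, and not all its successors are winning, so one of them is a draw.
Thus every draw starts an infinite play.
Every other state starts a play that alternates between $\cW$ and $\cL$ and, if finite, ends in $\cL$.
This gives two standard facts.
\begin{itemize}
\item[(P1)] A terminating ICG has no draws.
\item[(P2)] If every play from $s$ has a finite, even (resp.\ odd) number of moves, then $s$ is losing (resp.\ winning).
\end{itemize}

\subsection{2-Counter Machines}

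A \emph{2-counter machine} $M$ is a list $L$ of instructions, labeled $1, \dots, |L|$.
A \emph{configuration} $(l, x_1, x_2)$ consists of a label and two non-negative integers.
The instruction $\Inc_{i,j}$ adds one to $x_i$ and goes to label $j$.
The instruction $\Dec_{i,j,j'}$ subtracts one from $x_i$ and goes to $j$ if $x_i > 0$, and otherwise just goes to $j'$.
A configuration is \emph{halting} if its instruction is $\Halt$.
Any other configuration $D$ has a next configuration $M(D)$.
It is undecidable whether a given machine $M$ halts from a given configuration $C$ \citep{Min61,Min67}.

\section{The Terminating and Cyclic Problems}

We begin with the reduction that serves the whole paper.
Fix a machine $M$ and a configuration $C = (c_0, c_1, c_2)$.

A \emph{code} of the configuration $(l, x_1, x_2)$ with \emph{fuel} $k \geq 0$ is a positive integer
\[
n = 2^l\, 3^{x_1}\, 5^{x_2}\, 7^k\, b, \qquad \gcd(b, 210) = 1.
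\]
The codes are defined by the first formula below, and the codes of $C$ by the second:
\[
\Code(u):\ u > 0 \land \bigvee_{l=1}^{|L|} \varphi_{2,l}(u),
\qquad
\Init(u):\ u > 0 \land \varphi_{2,c_0}(u) \land \varphi_{3,c_1}(u) \land \varphi_{5,c_2}(u).
\]
Note that $\Init$ leaves the fuel free.
Put $p_1 = 3$ and $p_2 = 5$.
If $n$ codes a non-halting configuration $D$ with label $l$, then
\[
f(n) =
\begin{cases}
2^{j-l}\, p_i\, n & \text{if instruction $l$ is } \Inc_{i,j}, \\
2^{j-l}\, n / p_i & \text{if instruction $l$ is } \Dec_{i,j,j'} \text{ and } p_i \mid n, \\
2^{j'-l}\, n & \text{if instruction $l$ is } \Dec_{i,j,j'} \text{ and } p_i \nmid n
\end{cases}
\]
codes $M(D)$ with the same fuel.
There are finitely many cases, each selected by congruences and each multiplying $n$ by a rational constant.
Clearing denominators therefore gives an LIA formula $\Step(u,u')$ which says that $u$ codes a non-halting configuration and $u' = f(u)$.

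\begin{definition}\label{def:game}
The ICG $\Pi$ has one variable $v$.
Its legal states are given by $\cC: v = 0 \lor \Code(v) \lor \Code(-v)$, and it has three actions:
\[
\begin{array}{lll}
\cT(\mathit{start}): & v = 0 \land \Init(-v') & \quad (0 \to -n, \text{ for any code $n$ of $C$}), \\[2pt]
\cT(\mathit{step}): & \Step(-v, v') & \quad (-n \to f(n)), \\[2pt]
\cT(\mathit{pay}): & \Code(-v') \land v = -7v' & \quad (7n \to -n).
\end{array}
\]
Its terminal formula is $\cE: \neg \exists v'\, \cT(\cA)$.
The ICG $\Pi^\circ$ has the same states and one more action,
\[
\cT(\mathit{restart}):\ \cC \land \cE \land v < 0 \land v' = 0,
\]
which leads from each negative terminal state of $\Pi$ to $0$.
The terminal formula of $\Pi^\circ$ is $\cE \land v > 0$.
\end{definition}

Both games are computable from $M$ and $C$.
The player who moves from $0$ picks an amount of fuel, and all further moves in $\Pi$ are forced.
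The play stops at a negative state if the machine halts in time, and at a positive state if the fuel runs out first.

\begin{example}
Let $L$ consist of $1: \Inc_{1,2}$ and $2: \Halt$, and let $C = (1,0,0)$.
Choosing the code $2$, which has no fuel, gives the play $0 \to -2 \to 12$ of $\Pi$, and the first player loses.
Choosing the code $14$ gives $0 \to -14 \to 84 \to -12$, and the first player wins.
In $\Pi^\circ$ the second sequence continues with $-12 \to 0$ and closes a cycle.
\end{example}

The next two lemmas describe these games. All lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:run}
The game $\Pi$ has the following properties.
\begin{enumerate}
\item Each nonzero state starts exactly one play. This play is finite and alternates between positive and negative states.
\item If $n$ codes $D$ with fuel $k$, then the play from $-n$ ends at a negative state iff $M$ halts from $D$ within $k$ steps.
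\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:restart}
The game $\Pi^\circ$ has the following properties.
\begin{enumerate}
\item If $M$ does not halt from $C$, then $\Pi^\circ$ is terminating, its negative states are winning, and its other states are losing.
\item If $M$ halts from $C$, then $\Pi^\circ$ is cyclic, and both $0$ and some negative state are draws.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:term}
\prob{Term} and \prob{Cyclic} are undecidable. Both are decidable for terminating ICGs.
\end{theorem}
\begin{proof}
A cycle can be repeated forever, so a terminating ICG is never cyclic.
Both problems thus have constant answers on terminating ICGs.
By Lemma~\ref{lem:restart}, $M$ halts from $C$ iff $\Pi^\circ$ is cyclic, and also iff $\Pi^\circ$ is not terminating.
\end{proof}

\section{The Winning Formula Problem}

Undecidability needs no further construction.

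\begin{theorem}\label{thm:winform}
\prob{WinForm} is undecidable.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:restart}, $v < 0$ is a winning formula of $\Pi^\circ$ iff $M$ does not halt from $C$.
\end{proof}

We turn to an arbitrary terminating ICG.
By (P1), each state has one of two opposite outcomes, winning or losing.

\begin{definition}\label{def:F}
A formula $\phi$ \emph{errs} at a state $s$ if $s$ is winning and $s \not\models \phi$, or $s$ is losing and $s \models \phi$.
We write $F(\phi)$ for the LIA formula
\[
\exists \cV'\, \bigl( \cT(\cA) \land \neg \phi' \bigr),
\]
where $\phi'$ is $\phi$ with its free variables primed.
It says that some successor falsifies $\phi$.
\end{definition}

\begin{lemma}\label{lem:err}
Suppose that $F(\phi)$ errs at a state $s$ of a terminating ICG.
Then $\phi$ errs at some successor of $s$ with the opposite outcome.
If $s$ is winning, then $\phi$ errs at every losing successor of $s$.
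\end{lemma}

\begin{theorem}\label{thm:winformdec}
\prob{WinForm} is decidable for terminating ICGs.
\end{theorem}
\begin{proof}
We show that $\phi$ is a winning formula iff the LIA sentence $\forall \cV\, [\cC \rightarrow (\phi \leftrightarrow F(\phi))]$ is true.

($\Rightarrow$): If $\phi$ errs nowhere, then by Lemma~\ref{lem:err} neither does $F(\phi)$, so the two agree on all states.

($\Leftarrow$): If they agree, then by Lemma~\ref{lem:err} each state where $\phi$ errs has a successor where $\phi$ errs.
A single error would thus produce an infinite play.
\end{proof}

\section{The Winning State Problem}

Here we use the game without the restart action.

\begin{theorem}\label{thm:winstate}
\prob{WinState} is undecidable, even for terminating ICGs with one variable.
\end{theorem}
\begin{proof}
The successors of $0$ in $\Pi$ are the states $-n$ where $n$ codes $C$, and every fuel $k$ occurs among these codes.
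By Lemma~\ref{lem:run}, $\Pi$ is terminating, and the unique play from such a state $-n$ has an even number of moves iff $M$ halts from $C$ within $k$ steps.
By (P2), $0$ has a losing successor, that is, $0$ is winning, iff $M$ halts from $C$.
\end{proof}

Decidability is restored by the following condition of \citet{FFLG}.

\begin{definition}\label{def:depth}
An ICG is \emph{finite-depth} if the following recursion assigns a natural number $d(s)$ to every winning or losing state $s$:
\[
d(s) =
\begin{cases}
0 & \text{if $s$ is terminal}, \\
1 + \min \{ d(s') \mid s' \text{ is a losing successor of } s \} & \text{if $s$ is non-terminal and winning}, \\
1 + \max \{ d(s') \mid s' \text{ is a successor of } s \} & \text{if $s$ is non-terminal and losing}.
\end{cases}
\]
\end{definition}

\begin{algorithm}[ht]
\caption{Deciding the outcome of a state}\label{alg:state}
\KwIn{a terminating finite-depth ICG and a state $s$.}
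$\phi_0 \leftarrow \bot$\;
\For{$k = 1, 2, 3, \dots$}{
  $\phi_k \leftarrow F(\phi_{k-1})$\;
  \lIf{$k$ is odd and $s \not\models \phi_k$}{\Return{``losing''}}
  \lIf{$k$ is even and $s \models \phi_k$}{\Return{``winning''}}
}
\end{algorithm}

\begin{theorem}\label{thm:winstatedec}
\prob{WinState} is decidable for terminating finite-depth ICGs.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:state}, whose tests are decidable LIA sentences.
The successor in Lemma~\ref{lem:err} can be chosen of smaller depth: from a losing state every successor has smaller depth, and from a winning state we take a losing successor of least depth.
Since $\phi_0$ errs only at winning states, induction on $k$ gives:
\begin{quote}
if $\phi_k$ errs at a state $t$, then $d(t) \geq k$, and $t$ is winning for even $k$ and losing for odd $k$.
\end{quote}
The second conclusion shows that any answer returned is correct.
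The first shows that $\phi_k$ is correct at $s$ for all $k > d(s)$, so an answer is returned by round $d(s) + 2$.
\end{proof}

\section{The Losing Formula and State Problems}

The same games and procedures handle losing states.

\begin{theorem}\label{thm:lose}
\prob{LoseForm} is undecidable, and is decidable for terminating ICGs.
\prob{LoseState} is undecidable even for terminating ICGs, and is decidable for terminating finite-depth ICGs.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:restart}, $v \geq 0$ is a losing formula of $\Pi^\circ$ iff $M$ does not halt from $C$.
In a terminating ICG, (P1) shows that a state is losing iff it is not winning, so $\phi$ is a losing formula iff $\neg\phi$ is a winning formula.
The other three claims now follow from Theorems~\ref{thm:winformdec}, \ref{thm:winstate} and~\ref{thm:winstatedec}.
\end{proof}

\section{The Draw Formula and State Problems}

The last two problems are read off from $\Pi^\circ$ as well.

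\begin{theorem}\label{thm:draw}
\prob{DrawForm} and \prob{DrawState} are undecidable. Both are decidable for terminating ICGs.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:restart}, $M$ halts from $C$ iff $0$ is a draw of $\Pi^\circ$, and also iff $\bot$ is not a draw formula of $\Pi^\circ$.
In a terminating ICG no state is a draw, so $\phi$ is a draw formula iff $\cC \land \phi$ is unsatisfiable.
\end{proof}

\section{Conclusions}

Table~\ref{tab:summary} collects the results, which make up the full classification of \citet{FFLG}.
Appendix~\ref{app:misere} carries them over to mis\`ere play.

Each undecidable entry comes from the halting problem through Definition~\ref{def:game}, and so holds already for games with one variable.
For the formula problems the candidate can even be fixed: under normal play it is $v < 0$, $v \geq 0$ or $\bot$.
The saving comes from the state $0$, which has the input $C$ built into its moves and has infinitely many successors.
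The first two games of Feng et al.\ are deterministic, a feature that ours lack and that the classification does not require.

\begin{table}[ht]
\centering
\small
\caption{The classification (\textbf{U}: undecidable, \textbf{D}: decidable), with the theorem that proves each entry.}
\label{tab:summary}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Arbitrary & Terminating & Terminating and finite-depth \\
\hline\hline
\prob{Term}, \prob{Cyclic} & \textbf{U} [T\ref{thm:term}] & \textbf{D} [T\ref{thm:term}] & \textbf{D} [T\ref{thm:term}] \\ \hline
\prob{WinForm} & \textbf{U} [T\ref{thm:winform}] & \textbf{D} [T\ref{thm:winformdec}] & \textbf{D} [T\ref{thm:winformdec}] \\ \hline
\prob{LoseForm} & \textbf{U} [T\ref{thm:lose}] & \textbf{D} [T\ref{thm:lose}] & \textbf{D} [T\ref{thm:lose}] \\ \hline
\prob{WinState} & \textbf{U} [T\ref{thm:winstate}] & \textbf{U} [T\ref{thm:winstate}] & \textbf{D} [T\ref{thm:winstatedec}] \\ \hline
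\prob{LoseState} & \textbf{U} [T\ref{thm:lose}] & \textbf{U} [T\ref{thm:lose}] & \textbf{D} [T\ref{thm:lose}] \\ \hline
\prob{DrawForm}, \prob{DrawState} & \textbf{U} [T\ref{thm:draw}] & \textbf{D} [T\ref{thm:draw}] & \textbf{D} [T\ref{thm:draw}] \\ \hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.20477(2026)]{Loops}
On the termination of linear constraint loops. Preprint, arXiv:2612.20477, 2026.

\bibitem[Blondel et~al.(2001)]{BBKPT}
V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou and J.~N. Tsitsiklis.
Deciding stability and mortality of piecewise affine dynamical systems.
\emph{Theoretical Computer Science} 255:687--696, 2001.

\bibitem[Blondel et~al.(2002)]{BCN}
V.~D. Blondel, J.~Cassaigne and C.~Nichitiu.
On the presence of periodic configurations in Turing machines and in counter machines.
\emph{Theoretical Computer Science} 289:573--590, 2002.

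\bibitem[Brumleve et~al.(2012)]{BHS}
D.~Brumleve, J.~D. Hamkins and P.~Schlicht.
The mate-in-$n$ problem of infinite chess is decidable.
In \emph{Computability in Europe}, 2012. arXiv:1201.5597.

\bibitem[Conway(1972)]{Con}
J.~H. Conway.
Unpredictable iterations.
In \emph{Proceedings of the Number Theory Conference}, Boulder, pages 49--52, 1972.

\bibitem[Duch\^ene et~al.(2020)]{DMPR}
E.~Duch\^ene, V.~Marsault, A.~Parreau and M.~Rigo.
Taking-and-merging games as rewrite games.
\emph{Discrete Mathematics and Theoretical Computer Science} 22, 2020. arXiv:1902.07011.

\bibitem[Feng et~al.(2026)]{FFLG}
S.~Feng, L.~Fang, J.~Luo and Q.~Guan.
Decidability and undecidability results for LIA-definable impartial combinatorial games.
arXiv:2606.25276, 2026.

\bibitem[Fink(2012)]{Fink}
A.~Fink.
Lattice games without rational strategies.
\emph{Journal of Combinatorial Theory, Series A} 119, 2012. arXiv:1106.1883.

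\bibitem[Larsson(2013)]{Lar}
U.~Larsson.
Impartial games emulating one-dimensional cellular automata and undecidability.
\emph{Journal of Combinatorial Theory, Series A} 120, 2013. arXiv:1201.1039.

\bibitem[Larsson and W\"astlund(2013)]{LW}
U.~Larsson and J.~W\"astlund.
From heaps of matches to the limits of computability.
\emph{Electronic Journal of Combinatorics} 20, 2013. arXiv:1202.0664.

\bibitem[Mayr(2003)]{Mayr}
R.~Mayr.
Undecidable problems in unreliable computations.
\emph{Theoretical Computer Science} 297:337--354, 2003.

\bibitem[Minsky(1961)]{Min61}
M.~L. Minsky.
Recursive unsolvability of Post's problem of ``tag'' and other topics in theory of Turing machines.
\emph{Annals of Mathematics} 74:437--455, 1961.

\bibitem[Minsky(1967)]{Min67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem[Presburger(1929)]{Pre}
M.~Presburger.
\"Uber die Vollst\"andigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt.
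In \emph{Comptes Rendus du I Congr\`es des Math\'ematiciens des Pays Slaves}, pages 92--101, 1929.

\bibitem[Wu et~al.(2020)]{Wu}
K.~Wu, L.~Fang, L.~Xiong, Z.-R. Lai, Y.~Qiao, K.~Chen and F.~Rong.
Automatic synthesis of generalized winning strategies of impartial combinatorial games using SMT solvers.
In \emph{IJCAI}, 2020.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
\emph{Item 1.}
Only \emph{step} can apply at a negative state, and only \emph{pay} at a positive one.
Each determines the successor and reverses the sign.
Since \emph{step} keeps the fuel and \emph{pay} lowers it by one, the play is finite.

\emph{Item 2.}
We use induction on $k$.
If $D$ is halting, then $-n$ is terminal and both sides are true.
Otherwise the play moves to $f(n) > 0$.
If $k = 0$, it ends there and both sides are false.
If $k > 0$, it continues to $-f(n)/7$.
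Since $f(n)/7$ codes $M(D)$ with fuel $k-1$, the inductive hypothesis applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restart}]
From a nonzero state, $\Pi^\circ$ follows the unique play of $\Pi$ to its last state.
It stops there if that state is positive, and moves to $0$ if it is negative.

\emph{Item 1.}
Suppose that $M$ does not halt from $C$.
By Lemma~\ref{lem:run}, every play from $0$ stops at a positive state.
Any other play either stops at a positive state or reaches $0$, so all plays stop at positive states.
Each of the four actions changes the truth value of $v < 0$.
Hence plays from negative states have an odd number of moves, and all other plays have an even number.
Now apply (P2).

\emph{Item 2.}
Suppose that $M$ halts from $C$.
Let $R$ consist of $0$ and the nonzero states whose play in $\Pi$ ends at a negative state.
From a nonzero state of $R$, the moves of $\Pi^\circ$ are forced, stay in $R$, and lead to $0$.
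By Lemma~\ref{lem:run}, $0$ has a negative successor in $R$, obtained by choosing enough fuel.
So $\Pi^\circ$ is cyclic, and
\begin{itemize}
\item[(a)] every state of $R$ has a successor in $R$.
\end{itemize}
A move that leaves $R$ goes from $0$ to a negative state whose unique play stops at a positive state.
That play has an odd number of moves, so by (P2),
\begin{itemize}
\item[(b)] no state of $R$ has a losing successor outside $R$.
\end{itemize}
The pair $(\cW \setminus R, \cL \setminus R)$ is closed under Rule~1 of Definition~\ref{def:outcome} by (b), and under Rule~2 by (a).
By minimality it equals $(\cW, \cL)$.
Thus all states of $R$ are draws, including $0$ and its negative successor in $R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
If $s$ is winning, then $s \not\models F(\phi)$, so all successors of $s$ satisfy $\phi$.
Hence $\phi$ errs at every losing successor, and there is at least one.
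If $s$ is losing, then $s \models F(\phi)$, so some successor falsifies $\phi$.
All successors of $s$ are winning, so $\phi$ errs at this one.
\end{proof}

\section{Extensions to the Mis\`ere Play Rule}\label{app:misere}

Under mis\`ere play, terminal states are winning, and the two rules of Definition~\ref{def:outcome} apply to the non-terminal states.
A draw still has a successor that is a draw, so (P1) holds.
Depth is again given by Definition~\ref{def:depth}.
We show that Table~\ref{tab:summary} is unchanged.

\subsection{The Undecidable Problems}

Let $G$ be $\Pi$ or $\Pi^\circ$, with legal formula $\cC$ and terminal formula $\cE_G$.
Codes are even, so $1$ is not a state of $G$, and no action of $G$ applies to it.
Form $G^+$ by making $1$ legal and adding the action $\cC \land \cE_G \land v' = 1$.
This affects neither termination nor cyclicity.

The only terminal state of $G^+$ is $1$, and it is winning under mis\`ere play.
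Each former terminal state has $1$ as its only successor and is therefore losing.
All other states keep their successors and obey the same two rules as before.
Hence the mis\`ere outcome in $G^+$ of each state of $G$ equals its normal outcome in $G$.
All our reductions therefore apply to $G^+$, with the same state $0$ and with the candidate winning, losing and draw formulas
\[
v < 0 \lor v = 1, \qquad v \geq 0 \land v \neq 1, \qquad \bot.
\]

\subsection{The Decidable Problems}

Redefine $F(\phi)$ as $\cE \lor \exists \cV'\, (\cT(\cA) \land \neg\phi')$.
This formula never errs at a terminal state, and at a non-terminal state the proof of Lemma~\ref{lem:err} applies word for word.
Our decidability proofs depend on the play rule only through that lemma and (P1), so they remain valid.

\end{document}
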